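\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\1}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\title{Data-Dependent Probability Estimation\\ via Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For which families of distributions can the probability of an event be estimated from the sample that selected it? Feldman, Kale, Majid, and Talwar~\cite{FKMT} built such estimators from sample amplification and asked for a characterization. We give one in terms of hypothesis testing. Let $\gamma_n$ be the largest amount by which an $(n+1)$st observation lowers the error of a binary test on the family. The mean squared error achievable for every known selection rule lies between $\gamma_n^2$ and $O(\sqrt{(1+K)\gamma_n\log(e/\gamma_n)})$, where $K$ is the radius of the family in relative entropy. When $K$ is bounded, as in classification with a known feature distribution, consistent estimation is therefore possible exactly when $\gamma_n\to0$. Sample amplification is a strictly stronger requirement.

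We also study two basic high-dimensional models. For Gaussian examples in $\mathbb R^d$ labeled by a halfspace, $\Theta(\sqrt d)$ examples are necessary and sufficient to estimate the test error of every learning algorithm. For Gaussian distributions, we give polynomial-time estimators with error $O(d^{3/4}/n)$ for identity covariance and $\widetilde O(d^{3/2}/n)$ for unknown covariance, answering two further questions of~\cite{FKMT}.
\end{abstract}

\section{Introduction}

Suppose that a learning algorithm has been trained on all the available data, and we want to know its test error. This is the probability of an event, the error region, that was selected using the sample. Gastpar, Nachum, Shafer, and Weinberger~\cite{GNSWa,GNSWb} asked when it can be estimated if the algorithm is known. Feldman, Kale, Raman, Talwar, and Tewari~\cite{FKRTT} posed the problem for general events, with missing mass and post-selection inference as further examples.

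Learning the distribution always solves this problem, and for parities essentially nothing less does. Feldman, Kale, Majid, and Talwar~\cite{FKMT} recently found two families where much less suffices. They need $\widetilde O(\sqrt d)$ samples for distributions on $d$ points and $O(d^{3/4})$ samples for Gaussians in $\mathbb R^d$ with identity covariance. Learning either family takes $\Theta(d)$ samples. Their estimators use a \emph{sample amplifier}~\cite{AGSV,AGHSV}, which turns $n$ observations into $n+1$ points that are close in total variation to an independent sample. Their work leaves open what separates these families from parities, and whether amplification is essential.

\begin{quote}\centering
\emph{Which families of distributions allow data-dependent probability estimation\\ with fewer samples than learning?}
\end{quote}

It also leaves a computational question. The efficient Gaussian estimator of~\cite{FKMT} has error $O(d^{3/4}/n+d^2/n^2)$ for $d\geq\log n$, which is nontrivial only once there are enough samples to learn.

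\subsection{Our Results}

We answer the first question by comparing $n$ and $n+1$ observations on binary tests. Let $\cP$ be a family of distributions on a Polish space $\mathcal X$, all having densities with respect to one $\sigma$-finite measure. A \emph{rule} assigns to each $s\in\mathcal X^n$ a query $f_s\colon\mathcal X\to[0,1]$, with $f_s(x)$ jointly measurable. The estimator $\hat p$ knows the rule, and the best error achievable for every rule is
\[
R_n(\cP)=\sup_{(f_s)}\ \inf_{\hat p}\ \sup_{D\in\cP}\ \E_{S\sim D^n}\bigl(\hat p(S)-\E_D[f_S]\bigr)^2 .
\]

A \emph{testing problem} on $\cP$ is a random pair $(D,U)$, where $D$ takes finitely many values in $\cP$ and $U$ is a bit. Let $e_n$ be the smallest probability of error in guessing $U$ from $n$ independent observations of $D$. The \emph{testing gain} of the family is
\[
\gamma_n(\cP)=\sup_{(D,U)}\,(e_n-e_{n+1}).
\]
It is bounded away from zero when some testing problem has a sharp threshold, in the sense that its error drops by a constant with one more observation. Its definition involves no selection. We also need the error of learning from $j$ observations in relative entropy,
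\[
K_j(\cP)=\inf_q\ \sup_{D\in\cP}\ \E_{S\sim D^j}\KL(D\Vert q(S)).
\]
In particular, $K_0$ is the radius of the family.

\begin{theorem}[Characterization]\label{thm:main}
For every family $\cP$ and all $0\leq j\leq n$ with $K_j<\infty$,
\[
\gamma_n^2\ \leq\ R_n\ \leq\ \sqrt{3(K_j+2)\,\gamma_{n-j}\log(e/\gamma_{n-j})}\,.
\]
\end{theorem}

The two bounds give exact criteria for consistency.

\begin{corollary}\label{cor:iff}
Let $(\cP_d)_{d\geq1}$ be a sequence of families.
\begin{enumerate}
\item[(a)] Suppose that $K_0(\cP_d)$ is bounded. For every sequence $n_d$, we have $R_{n_d}(\cP_d)\to0$ if and only if $\gamma_{n_d}(\cP_d)\to0$.
\item[(b)] Let $N_d\to\infty$, and suppose that $\limsup_dK_{\lceil\varepsilon N_d\rceil}(\cP_d)<\infty$ for every $\varepsilon>0$. Then $R_{n_d}(\cP_d)\to0$ for some $n_d=o(N_d)$ if and only if $\gamma_{n_d}(\cP_d)\to0$ for some $n_d=o(N_d)$.
\end{enumerate}
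\end{corollary}

Part (a) covers every classification problem with a known feature distribution and a bounded number $c$ of labels, since then $K_0\leq\log c$. It needs no assumption on the VC dimension or on the domain. Part (b) says when estimation is possible below the sample complexity $N_d$ of learning. Its hypothesis holds whenever learning has the usual rate $K_j=O(N_d/j)$. For example, it holds for all finite families with $N_d=\log|\cP_d|$~\cite{YB}. Some hypothesis on $K_j$ is necessary, as we show in Section~\ref{sec:main}.

\paragraph{Estimation without amplification.}
An amplifier with total variation error $\alpha$ gives $\gamma_n\leq\alpha$, because any test can be run on its output. Theorem~\ref{thm:main} thus recovers both sample bounds of~\cite{FKMT} quoted above, up to logarithmic factors. However, amplification cannot replace testing in the characterization, even for bounded radius.

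\begin{theorem}[Separation]\label{thm:sep}
For every $n\geq2$ there is a finite family with $K_0\leq\log4$ and $R_n=O(\log n/\sqrt n)$ on which every amplifier from $n$ to $n+1$ observations has total variation error at least $0.4$.
\end{theorem}

\paragraph{Halfspaces.}
Let $\mathcal H_d$ consist of the distributions of $(x,\sign\langle w,x\rangle)$, where $x\sim\cN(0,I_d)$ and $w$ is a unit vector. Learning this family requires $\Theta(d)$ examples.

\begin{theorem}[Halfspaces]\label{thm:half}
For all $n,d\geq1$, we have $R_n(\mathcal H_d)=O((\sqrt d/n)^{1/31})$. If $d\geq225$ and $n\leq\sqrt d$, then $R_n(\mathcal H_d)=\Omega(1)$.
\end{theorem}

Thus the test error of every known algorithm can be estimated from its training set throughout the overparameterized range $\sqrt d\ll n\ll d$. We have not optimized the exponent.

\paragraph{Efficient estimators for Gaussians.}
The estimators above come from a minimax theorem, and we do not claim that they are efficient. For Gaussians we give explicit ones. We count real arithmetic operations, normal draws, eigendecompositions, and evaluations of $(s,x)\mapsto f_s(x)$.

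\begin{theorem}[Gaussian distributions]\label{thm:gauss}
There are estimators running in time polynomial in $n$ and $d$ that, for every rule, have mean squared error
\begin{enumerate}
\item[(a)] $O(d^{3/4}/n)$ on every $\cN(\mu,I_d)$;
\item[(b)] $O(d\sqrt{d+\log n}\,\log(2n)/n)$ on every $\cN(\mu,\Sigma)$, with both $\mu$ and $\Sigma$ unknown.
\end{enumerate}
\end{theorem}

Part (a) matches the bound that~\cite{FKMT} obtain with unlimited computation. Part (b) gives constant error from $\widetilde O(d^{3/2})$ samples, whereas learning takes $\Theta(d^2)$. Both problems were left open in~\cite{FKMT}.

\subsection{Related Work}

\paragraph{Data-dependent estimation.}
Lower bounds through posterior variance appear in~\cite{GNSWb,FKRTT,FKMT}. The family in Theorem~\ref{thm:sep} combines two versions of the planted coordinate example of~\cite{FKRTT}. Our Gaussian estimators use the reverse-order chain of amplified samples introduced in~\cite{FKMT}. What is new in them is the direction of the update.

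\paragraph{Comparison of experiments.}
The value of additional observations was studied by Le Cam~\cite{LeCam}, and the optimal amplification error is a Le Cam deficiency~\cite{AGHSV}. Up to normalization, $\gamma_n$ is the classical deficiency for problems with two decisions~\cite{Torgersen}. Our contribution is its equivalence with data-dependent estimation. The Gaussian amplifiers that we use, and the idea of hiding inserted points by shuffling, are from~\cite{AGSV,AGHSV}.

\paragraph{Information theory.}
Bounding correlations by conditional mutual information is the basis of the pinning lemma~\cite{Montanari,RT}. That lemma averages over the number of observations, as does the smoothed result of~\cite{FKMT}, while we need a bound at a prescribed sample size. We use the representation of entropy by testing errors (see~\cite{LV}) and one-shot channel simulation~\cite{HJMR,LE}. The likelihood ratio estimates in Section~\ref{sec:sep} are of the kind used in~\cite{VH}.

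\paragraph{Optimization.}
Our update uses the Gaussian interpolation of Maurey and Pisier~\cite{Pisier}. Replacing the gradient of a nonconvex squared loss by a direction that makes progress toward the true parameter is familiar from the Isotron~\cite{KS}.

\section{Technical Overview}

An estimator can replace the last observation of any test. Given a test $g$ on $n+1$ observations, select the event $\{x: g(S,x)=1\}$, estimate its probability, and accept with that probability. This proves the lower bound in Theorem~\ref{thm:main}.

The converse is less direct. Fix a prior, and let $X$ and $Y$ be two further observations. If the value of $f_S$ is uncertain given $S$, then $X$ and $Y$ are correlated given $S$. One would like to test whether this value is large, but that hypothesis depends on $S$, and a testing problem must be fixed in advance. We instead treat $Y$ as the unknown. Using shared randomness, $Y$ can be described by $O(1+K_0)$ bits in expectation. Conditioning on some of these bits only changes the prior, so guessing the next bit is a testing problem on the same family. The observation $X$ therefore adds at most $O(\gamma_n\log(e/\gamma_n))$ information about each bit, and the chain rule bounds $I(X;Y\mid S)$.

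\paragraph{Estimation without amplification.}
The family in Theorem~\ref{thm:sep} has two hidden indices. Each observation reveals either one bit about the first or two bits about the second. An amplifier would have to create information about one of them. The posterior, however, is governed by the information about the first index, the information about the second, and their sum. Each of these fluctuates by order $\sqrt n$, so no prior can place a threshold at exactly $n$.

\paragraph{Halfspaces.}
The natural amplifier for halfspaces moves all margins by about $1/n$, which is visible at the decision boundary. We let the amplifier receive advice from someone who knows the halfspace. With $O(\log h)$ bits of advice it can add $h$ examples while barely moving the margins. The chain rule then divides the cost of the advice by $h$.

\paragraph{Gaussian distributions.}
Let $\psi(v)$ be the value of a query under $\cN(v,I_d)$. A gradient step on $(\psi(v)-\psi(\mu))^2$ is useful only if $\psi$ is nearly linear between $v$ and $\mu$. When $n\ll d$ the two Gaussians are almost disjoint, and this can fail completely. We replace $\nabla\psi(v)$ by the average $G$ of $\nabla\psi$ over the segment from $v$ to $\mu$. Then $\langle G,v-\mu\rangle=\psi(v)-\psi(\mu)$ exactly. The segment is unknown, but one observation $Y\sim\cN(\mu,I_d)$ gives access to all of it: for an independent standard Gaussian $Z$,
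\[
v+t(Y-v)+\sqrt{1-t^2}\,Z\ \sim\ \cN\bigl(v+t(\mu-v),I_d\bigr).
\]
The same path also interpolates between two covariance matrices.

\section{Preliminaries}

Logarithms are natural unless a base is shown. A \emph{prior} is a finitely supported distribution on $\cP$. Given $D$ drawn from a prior, let $X_1,X_2,\ldots$ be independent observations from $D$, and write
\[
S_n=(X_1,\ldots,X_n),\qquad \iota_n=I(X_{n+1};X_{n+2}\mid S_n).
\]
We use without comment that a randomized function with values in $[0,B]$ changes its expectation by at most $\alpha B$ when its input changes by $\alpha$ in total variation.

\begin{lemma}[Reduction to a prior]\label{lem:prior}
For every rule, the minimax mean squared error is the supremum over priors of $\E\Var(\E_D[f_{S_n}]\mid S_n)$. For each prior, this quantity is at most $\sqrt{\iota_n/2}$.
\end{lemma}

\begin{proof}
Let $u$ be a probability measure dominating $\cP$. By convexity, we may restrict to deterministic estimators with values in $[0,1]$. These form a convex and weakly compact subset of $L^2(u^n)$. On this set the risk at each $D$ is convex and norm continuous, and hence weakly lower semicontinuous. The minimax theorem~\cite{Fan} lets us choose the prior first, and the best estimator for a prior is the posterior mean.

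Given $S_n$, the variance of $\E_D[f_{S_n}]$ equals the covariance of $f_{S_n}(X_{n+1})$ and $f_{S_n}(X_{n+2})$. This is at most the total variation distance between the conditional law of $(X_{n+1},X_{n+2})$ and the product of its marginals. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\begin{fact}[Strong functional representation~\cite{LE}]\label{fact:sfrl}
Let $D$ and $Y$ take values in Polish spaces and have mutual information $b<\infty$ bits. There are a random variable $W$ independent of $D$ and a function $\phi$ such that $(D,\phi(D,W))$ has the law of $(D,Y)$, and the entropy of $\phi(D,W)$ given $W$ is at most $b+\log_2(b+1)+4$ bits.
\end{fact}

Finally, $\gamma_{n+1}\leq\gamma_n$, since conditioning a testing problem on its first observation gives another testing problem.

\section{Estimation and Testing}\label{sec:main}

Write $\omega(\gamma)=2\gamma\log(e/\gamma)$, with $\omega(0)=0$. Our main lemma bounds the correlation between two new observations by the testing gain.

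\begin{lemma}\label{lem:many}
For every prior and every $n\geq0$, we have $\iota_n\leq3\bigl(I(D;X_1)+2\bigr)\,\omega(\gamma_n)$.
\end{lemma}

We use it to prove the characterization, and then return to its proof.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, let $g\colon\mathcal X^{n+1}\to\{0,1\}$ be an optimal test for a testing problem, and take the rule $f_s(x)=g(s,x)$. Suppose that $\hat p$ takes values in $[0,1]$ and has mean squared error at most $r$ on every $D\in\cP$. Consider the test that outputs $1$ with probability $\hat p(S_n)$. Under each $D$, its acceptance probability differs from that of $g$ by
\[
\bigl|\E_{S\sim D^n}\bigl[\hat p(S)-\E_D[f_S]\bigr]\bigr|\leq\sqrt r .
\]
Hence $e_n\leq e_{n+1}+\sqrt r$, which gives $\gamma_n^2\leq R_n$.

For the upper bound, fix a prior. Apply Lemma~\ref{lem:many} to the posterior given $S_j$, with $n-j$ observations, and average over $S_j$. This gives
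\[
\iota_n\leq3\bigl(I(D;X_{j+1}\mid S_j)+2\bigr)\,\omega(\gamma_{n-j}).
\]
The mutual information on the right is the minimum of $\E\KL(D\Vert q(S_j))$ over predictors $q$, and so it is at most $K_j$. Now apply Lemma~\ref{lem:prior}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Both forward implications follow from $\gamma_n^2\leq R_n$. For the converse in (a), take $j=0$. For the converse in (b), take $j=\lceil\varepsilon N_d\rceil$. Then $R_{n_d+j}(\cP_d)\to0$ for each fixed $\varepsilon$, and therefore also when $\varepsilon$ tends to zero sufficiently slowly with $d$.
\end{proof}

To prove Lemma~\ref{lem:many}, we first treat a single bit.

\begin{lemma}\label{lem:one}
Every testing problem satisfies $I(U;X_{n+1}\mid S_n)\leq\omega(\gamma_n)$.
\end{lemma}

\begin{proof}
Let $\ell_t(p)=\min\{(1-t)p,\ t(1-p)\}$. Splitting the integral at $t=p$ shows that the binary entropy of $p$ is $\int_0^1\ell_t(p)\,dt/(t(1-t))$. With $r_n(t)=\E\,\ell_t(\Prb(U=1\mid S_n))$, we obtain
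\[
I(U;X_{n+1}\mid S_n)=\int_0^1\frac{r_n(t)-r_{n+1}(t)}{t(1-t)}\,dt .
\]
Reweight the law of $(D,U)$ by $1-t$ where $U=1$ and by $t$ where $U=0$. After dividing by the total mass $c_t\leq1$, we have another testing problem, whose optimal error from $n$ observations is $r_n(t)/c_t$. Thus $r_n(t)-r_{n+1}(t)\leq\gamma_n$. Also $r_n(t)\leq t(1-t)$, since $\ell_t$ is largest at $p=t$. The integral is therefore at most
\[
\int_0^1\min\Bigl\{1,\frac{\gamma_n}{t}+\frac{\gamma_n}{1-t}\Bigr\}dt
\leq2\int_0^1\min\Bigl\{1,\frac{\gamma_n}t\Bigr\}dt=\omega(\gamma_n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:many}]
By Fact~\ref{fact:sfrl}, we may generate $X_{n+2}$ as $Y=\phi(D,W)$, with $W$ independent of $(D,S_{n+1})$. This independence gives
\[
\iota_n\leq I(Y,W;X_{n+1}\mid S_n)=I(Y;X_{n+1}\mid S_n,W).
\]
Fix $W=w$. The law of $(D,S_{n+1})$ is unchanged, and $Y$ is now a function of $D$ with finitely many values. Encode $Y$ by an optimal binary prefix code. Let $L$ be the length of its codeword, and let $U_1,U_2,\ldots$ be the bits of the codeword, padded with zeros. By the chain rule,
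\[
I(Y;X_{n+1}\mid S_n,W=w)=\sum_iI(U_i;X_{n+1}\mid S_n,U_{<i},W=w).
\]
Conditioning on a value of $U_{<i}$ restricts $D$ to a subset of its values, and the observations remain independent draws from $D$. Thus $(D,U_i)$ is a testing problem, and Lemma~\ref{lem:one} bounds its contribution by $\omega(\gamma_n)$. The contribution is zero if the codeword has already ended. The sum is therefore at most $\omega(\gamma_n)\,\E[L\mid W=w]$.

An optimal prefix code exceeds the entropy by at most one bit. With $b=I(D;X_1)/\log2$, Fact~\ref{fact:sfrl} gives
\[
\E L\leq b+\log_2(b+1)+5\leq2b+6\leq3\bigl(I(D;X_1)+2\bigr).\qedhere
\]
\end{proof}

\paragraph{The dependence on $K_j$ cannot be removed.}
Consider all distributions $\frac12\delta_\perp+\frac12D$, where $\perp$ is a fixed symbol and $D$ is arbitrary on a large finite domain. Inserting $\perp$ at a random position is an amplifier. Its error is the distance between $\mathrm{Bin}(n,\frac12)$ and $\mathrm{Bin}(n+1,\frac12)$, so $\gamma_n=O(1/\sqrt n)$.

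On the other hand, for every $i\geq1$ there are a finite domain, a rule, and a prior with expected posterior variance $\Omega(1)$ at sample size $i$, by~\cite[Theorem~1.2]{FKMT} and Lemma~\ref{lem:prior}. Let $D$ be the product of independent such instances for $i=1,\ldots,n$. When exactly $i$ observations differ from $\perp$, apply the $i$th rule to their $i$th components, and give $\perp$ the query value zero. This shows that $R_n=\Omega(1)$.

\section{Estimation without Sample Amplification}\label{sec:sep}

For $\theta=(\theta_1,\theta_2)\in[M]^2$, an observation from $D_\theta$ is a pair $(c,x)$. Its \emph{type} $c$ is uniform on $\{1,2\}$, and $x$ is uniform on $[2^c]^M$ subject to $x_{\theta_c}=1$. Relative to the distribution without this constraint, $D_\theta$ has density at most $4$. Hence $K_0\leq\log4$.

For a sample, let $n_c$ be the number of observations of type $c$, and let $L_c$ be the set of indices $i$ such that $x_i=1$ in all of them. The next lemma says that the posterior probability of a hidden index is rarely far from both zero and one.

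\begin{lemma}\label{lem:ties}
For every $M$, every prior $\pi$ on $\theta$, every $n\geq2$, and each $c\in\{1,2\}$, the posterior probability of the true $\theta_c$ lies in $(3/n,1-3/n)$ with probability $O(\log n/\sqrt n)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Estimation.}
Fix a prior and a sample, and let $f$ be the selected query. For $x$ uniform on $[2^c]^M$, define $b_c(i)=\E[f(c,x)(2^c\1\{x_i=1\}-1)]$. Then $\E_{D_\theta}[f]$ is a constant plus $(b_1(\theta_1)+b_2(\theta_2))/2$. The functions $2^c\1\{x_i=1\}-1$ are orthogonal with second moment at most $3$, so Bessel's inequality gives $\sum_ib_c(i)^2\leq3$. Also, any two values of $b_c$ differ by at most one.

Let $p$ be the largest posterior probability of a value of $\theta_c$. These two facts give
\[
\Var(b_c(\theta_c)\mid S_n)\leq\min\{3p,1-p\}\leq\frac9n+3p\,\1\Bigl\{\frac3n<p<1-\frac3n\Bigr\}.
\]
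Given the sample, the most likely value is the true one with probability $p$. Lemma~\ref{lem:ties} therefore bounds the expectation of the last term by $O(\log n/\sqrt n)$. The bound on $R_n$ follows from Lemma~\ref{lem:prior}.

\emph{Amplification.}
Call a sample \emph{typical} if $0.99\leq|L_c|\,2^{cn_c}/M\leq1.01$ for both $c$. Take $M$ so large that samples of sizes $n$ and $n+1$ are each typical with probability at least $0.99$. Consider the event that a sample of size $n+1$ is typical and has $\theta\in L_1\times L_2$. It has probability at least $0.99$ under $D_\theta^{n+1}$.

Now draw $\theta$ uniformly and run an amplifier on $S_n$. Given its input and output, $\theta$ is uniform on the set $L_1\times L_2$ of the input. The output has more observations of some type $c$. If both samples are typical, its set $L_c$ is therefore at most $0.52$ times as large as that of the input. The event thus has probability at most $0.53$, and the amplifier has error at least $0.46$ for some $\theta$.
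\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ties}]
Let $\xi_c(i)=2^{cn_c}\1\{i\in L_c\}$. The posterior is proportional to the weights $\pi(i,j)\xi_1(i)\xi_2(j)$. Let $Z$ be the total weight. For $B\subseteq\{1,2\}$, let $Z_B$ be the weight of the pairs that agree with $\theta$ in exactly the coordinates in $B$. Writing $\pi_1,\pi_2$ for the marginals of $\pi$, set
\[
m_\emptyset=1,\qquad m_{\{1\}}=\pi_1(\theta_1)2^{n_1},\qquad m_{\{2\}}=\pi_2(\theta_2)4^{n_2},\qquad m_{\{1,2\}}=\pi(\theta)2^{n_1}4^{n_2}.
\]
We exclude three unlikely events.

First, given $\theta$ and the types, the variables $\xi_c(i)$ with $i\neq\theta_c$ are independent and have mean one. The conditional mean of $Z_B$ is thus at most $m_B$, and $\Prb(Z_B>nm_B)\leq1/n$.

Second, condition on the types and on $(\theta_c)_{c\in B}$. Then $m_B^{-1}\sum_{B'\supseteq B}Z_{B'}$ is the density of the observations with types outside $B$, relative to the uniform distribution. A density evaluated at a draw from its own distribution is below $1/n$ with probability at most $1/n$. Hence $\Prb(Z<m_B/n)\leq1/n$.

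Third, since $n_2=n-n_1$, the four numbers $\log_2m_B$ are affine functions of $n_1$ with the distinct slopes $0,1,-2,-1$. The variable $n_1\sim\mathrm{Bin}(n,\frac12)$ is independent of $\theta$ and takes each value with probability $O(1/\sqrt n)$. Two of the $m_B$ are therefore within a factor $n^3$ of each other with probability $O(\log n/\sqrt n)$.

Outside these events, let $B^*$ maximize $m_B$. Every other $B$ satisfies $Z_B\leq m_{B^*}/n^2\leq Z/n$. The posterior probability of $\theta_c$ is then at least $1-3/n$ if $c\in B^*$, and at most $3/n$ otherwise.
\end{proof}

\section{Halfspaces}

For the upper bound in Theorem~\ref{thm:half}, we allow the amplifier to receive a short message $J$ that depends on the distribution. Only the analysis uses this message.

\begin{lemma}[Amplification with advice]\label{lem:advice}
Let $\cP$ be a family of distributions of examples with binary labels and a common feature distribution. Let $W$ be independent of the data. Suppose that for each $D\in\cP$ there is an integer $J=J(D,W)$, whose law does not depend on $D$, such that a fixed function $S'$ of $(S_m,W,J)$ is within total variation distance $\alpha$ of $D^{m+h}$. Then
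\[
R_{m+h-1}^2\leq\alpha+\frac{H(J)+1}{2h}.
\]
\end{lemma}

\begin{lemma}\label{lem:halfamp}
If $h$ is sufficiently large and $2m\geq h^{15}\sqrt d$, then $\mathcal H_d$ satisfies the hypothesis of Lemma~\ref{lem:advice} with $H(J)=O(\log h)$ and $\alpha=O(\log h/h)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
For the upper bound, we may assume that $n/\sqrt d$ is large. Take $h=\lfloor(n/\sqrt d)^{1/15}\rfloor$ and $m=n-h+1$. The two lemmas give $R_n=O(\sqrt{\log h/h})$, which implies the stated bound.

For the lower bound, we exhibit a sharp threshold. Draw $2^{n+5}+1$ independent uniform unit vectors, and attach an independent uniform bit to each. In the testing problem, a uniformly chosen vector labels the examples, and $U$ is its bit. The posterior is uniform on the vectors consistent with the sample. We average the testing errors over the vectors and the bits.

There are at most $2^n$ label patterns on $n$ points. Thus, with probability at least $3/4$, the consistent unit vectors have measure at least $2^{-n-2}$. In this case a second vector in the list is consistent with probability at least $1-e^{-8}$. With $r\geq2$ consistent vectors, the expected error is at least $\frac12-\frac1{2\sqrt r}\geq\frac18$. Hence $\E e_n\geq0.09$.

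Two unit vectors with inner product $\rho$ agree on an example with probability $\frac12+\frac1\pi\arcsin\rho\leq\frac12e^{|\rho|}$. For independent uniform vectors, $\E e^{t|\rho|}\leq2e^{t^2/(2d)}$. Since $n+15\leq2\sqrt d$, a union bound gives $\E e_{n+15}\leq2^{-10}\cdot2e^2<0.02$. Some testing problem therefore has $e_n-e_{n+15}\geq0.07$. By monotonicity, $\gamma_n\geq0.07/15$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:advice}]
Fix a prior. Let $F$ and $\Lambda$ be the features and the labels of $h$ further examples. Since $W$ is independent of all the examples,
\[
H(\Lambda\mid F,S_m)\leq H(J)+H(\Lambda\mid F,S_m,W,J)\leq H(J)+H(\Lambda\mid F,S').
\]
Predict $\Lambda$ by the equal mixture of its conditional law given $(F,S_{m+h})$ and the uniform distribution. The logarithmic loss of this predictor is at most $2h$, and its expectation is at most $H(\Lambda\mid F,S_{m+h})+1$. Running the predictor on $S'$ instead shows that $H(\Lambda\mid F,S')\leq H(\Lambda\mid F,S_{m+h})+1+2\alpha h$. As $F$ is independent of $S_{m+h}$, we conclude that
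\[
I(F,\Lambda\,;\,X_{m+1},\ldots,X_{m+h}\mid S_m)\leq H(J)+1+2\alpha h .
\]
By the chain rule and exchangeability, the left side equals $\sum_{i,j=0}^{h-1}\iota_{m+i+j}$, which is at least $h\,\iota_{m+h-1}$. Now apply Lemma~\ref{lem:prior}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:halfamp}]
Multiply each feature vector by its label. The resulting points $x_1,\ldots,x_m$ are independent of the labels, which are uniform. Each has a half-normal component $g_i$ along $w$ and an independent standard Gaussian component orthogonal to $w$. It suffices to produce $m+h$ such points, since we can then assign uniform labels and undo the multiplication.

Let $\kappa=\sqrt{2/\pi}$ be the half-normal mean, and let $\lambda=\sqrt{8\log h}/\kappa$. The variable $W$ contains all coins of the amplifier, including an infinite list of independent blocks of $h$ standard Gaussian vectors. The advice $J$ is the index of the first block $(Z_1,\ldots,Z_h)$ with $|\sum_j\langle w,Z_j\rangle|\leq1/h$. It is geometric with parameter $p=\Theta(h^{-3/2})$ for every $w$, so $H(J)\leq\log(e/p)=O(\log h)$. Writing $\bar x$ for the mean of the $x_i$, we output a uniform shuffle of
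\[
x_i-\frac\lambda m\sum_{j=1}^hZ_j\quad(i\leq m),\qquad\qquad\lambda\bar x+Z_j\quad(j\leq h).
\]
Before the shuffle, the components along $w$ are independent of the orthogonal components. We treat them separately.

\emph{Orthogonal components.}
The choice of $J$ does not affect their law. In each orthogonal coordinate, an old point and a new point have covariance $\lambda/m-\lambda/m=0$. The covariance matrix of the $m+h$ points has two eigenvalues $1+\lambda^2h/m$, and its other eigenvalues are one. By Pinsker's inequality, replacing these components by independent standard Gaussians costs $O(\lambda^2h\sqrt d/m)$ in total variation.

\emph{Components along $w$.}
Let $z_j=\langle w,Z_j\rangle$, with mean $\bar z$, and let $\tau=\lambda h\bar z/m$. The old points have components $g_i'=g_i-\tau$. The new points have components
\[
\lambda\bar g'+(1+\lambda^2h/m)\bar z+(z_j-\bar z),
\]
where $\bar g'$ is the mean of the $g_i'$. Shifting a unimodal density bounded by $B$ by an amount $\delta$ costs at most $B|\delta|$ in total variation. Since $m|\tau|\leq\lambda/h$, we may take the $g_i'$ to be independent half-normal variables, independent of $z$, at cost $O(\lambda/h)$.

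The variable $\bar z$ is independent of the differences $z_j-\bar z$. It has a symmetric unimodal density bounded by $O(h^2)$. Removing the factor $1+\lambda^2h/m$ thus costs at most $\lambda^2h/m$, and replacing $\bar g'$ by $\kappa$ costs $O(\lambda h^2/\sqrt m)$. The new components are now $\lambda\kappa+z_j$ and are independent of the old ones. Their joint density is at most $1/p$ times that of $\cN(\lambda\kappa,1)^h$. They are all positive except with probability $he^{-\lambda^2\kappa^2/2}/p=O(1/h)$. We condition on this event, which at most doubles the density.

\emph{The shuffle.}
Let $\ell$ be the ratio of the $\cN(\lambda\kappa,1)$ density to the half-normal density on $(0,\infty)$. Under the half-normal law, $\E\ell\leq1$ and $\E\ell^2\leq e^{\lambda^2\kappa^2}=h^8$. The likelihood ratio of the shuffled components, relative to $m+h$ independent half-normal variables, is an average over the placements of the new points. Expand its second moment over two independent placements.

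Disjoint placements contribute one. Placements that share $r\geq1$ positions contribute at most $(2/p)^2h^{8r}$, and they occur with probability at most $(h^2/m)^r$. The $\chi^2$ divergence is therefore at most
\[
(2/p)^2\sum_{r\geq1}(h^{10}/m)^r=O(h^{13}/m).
\]
The total variation distance is at most its square root. Since $2m\geq h^{15}\sqrt d$, each of the costs above is $O(\log h/h)$.
\end{proof}

\section{Efficient Estimators for Gaussian Distributions}

\subsection{The General Framework}

Let $(D_v)_{v\in\cC}$ be indexed by a closed convex subset $\cC$ of a Euclidean space, with squared diameter at most $\Delta$. Write $\psi_f(v)=\E_{D_v}[f]$. We need two randomized procedures that satisfy the following conditions for all $\theta,v\in\cC$ and every query $f$.
\begin{enumerate}
\item[(H1)] \emph{Amplification.} For $S\sim D_\theta^m$, the output $\mathsf{Amp}(S)=(S',Y,Y')$ is within total variation distance $\alpha$ of $D_\theta^{m+2}$.
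\item[(H2)] \emph{Secant.} For $Y\sim D_\theta$, the vector $G=G(f,v,Y)$ satisfies $\E\|G\|^2\leq L^2$ and
\[
\bigl|\langle\E G,v-\theta\rangle-(\psi_f(v)-\psi_f(\theta))\bigr|\leq\beta .
\]
\end{enumerate}
An update draws $X\sim D_v$ and takes the Euclidean projection
\[
\mathsf U(v,f,y,y')=\Pi_{\cC}\Bigl(v-\eta\,\bigl(f(X)-f(y')\bigr)\,G(f,v,y)\Bigr).
\]
We order the updates as in~\cite{FKMT}. Let $v_0(s)$ be a fixed point of $\cC$, and define
\[
v_{t+1}(s)=\mathsf U\bigl(v_t(s'),f_{s'},y,y'\bigr),\qquad(s',y,y')=\mathsf{Amp}(s),
\]
using new randomness in every call. Computing $v_t(s)$ takes $t$ amplifications and $t$ updates.

\begin{lemma}\label{lem:frame}
Let $T=\lceil1/\alpha\rceil$ and $\eta=\sqrt{2\alpha\Delta}/L$, and draw $t$ uniformly from $\{0,\ldots,T-1\}$, independently of the sample. For every $\theta\in\cC$ and $S\sim D_\theta^m$,
\[
\E\bigl(\psi_{f_S}(v_t(S))-\psi_{f_S}(\theta)\bigr)^2\leq\beta+L\sqrt{2\alpha\Delta}.
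\]
\end{lemma}

\begin{proof}
For fixed $t$, let $\ell_t$ be the expectation on the left, and let $\Phi_t=\E\|v_t(S)-\theta\|^2$. Fix $v$ and $f$, and put $\delta=\psi_f(v)-\psi_f(\theta)\in[-1,1]$. For independent $Y,Y'\sim D_\theta$, the factor $f(X)-f(Y')$ lies in $[-1,1]$, has mean $\delta$, and is independent of $G$. Projection does not increase the distance to $\theta$, so (H2) gives
\[
\E\|\mathsf U(v,f,Y,Y')-\theta\|^2\leq\|v-\theta\|^2-2\eta(\delta^2-\beta)+\eta^2L^2 .
\]
The quantity $\|v_{t+1}(S)-\theta\|^2$ is a randomized function of $\mathsf{Amp}(S)$ with values in $[0,\Delta]$. By (H1), replacing $\mathsf{Amp}(S)$ with $m+2$ independent observations changes its expectation by at most $\alpha\Delta$. Hence
\[
\Phi_{t+1}\leq\Phi_t-2\eta(\ell_t-\beta)+\eta^2L^2+\alpha\Delta .
\]
Averaging over $t$ and using $\Phi_0/T\leq\alpha\Delta$ bounds the error by $\beta+(2\alpha\Delta+\eta^2L^2)/(2\eta)$.
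\end{proof}

\subsection{Amplification and Interpolation}

For (H1) we use the amplifiers of~\cite{AGHSV}, which preserve sufficient statistics. We include the short calculation.

\begin{lemma}\label{lem:gamp}
There are polynomial-time amplifiers satisfying (H1) with $\alpha=\sqrt d/m$ for the family $\cN(\mu,I_d)$, and with $\alpha=O(d/m)$ for all nonsingular Gaussians when $m>2d$.
\end{lemma}

\begin{proof}
Draw $m+2$ standard Gaussian vectors and center them. For identity covariance, add the sample mean $\hat\mu$ to each. For unknown covariance, first whiten them to have unbiased sample covariance $I_d$. Then apply $z\mapsto\hat\mu+\hat\Sigma^{1/2}z$, where $\hat\Sigma$ is the unbiased sample covariance of the input.

In both cases the output has the correct conditional law given its sufficient statistics, so it suffices to compare those statistics. The relative entropy between the laws of the means of $m$ and $m+2$ observations is at most $d/m^2$.

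The sample covariance is independent of the mean, and by affine invariance we may take $\Sigma=I_d$. With $\nu$ degrees of freedom, its density is proportional to
\[
(\det A)^{-(d+1)/2}\exp\bigl(\tfrac\nu2(\log\det A-\tr A)\bigr).
\]
This is an exponential family in $\nu$. Up to a constant, its log-partition function is
\[
\Lambda(\nu)=\sum_{i=0}^{d-1}\log\Gamma\Bigl(\frac{\nu-i}2\Bigr)-\frac{\nu d}2\log\frac\nu2 .
\]
Since $(\log\Gamma)''(x)\leq1/x+1/x^2$, for $\nu\geq2d$ we have
\[
\Lambda''(\nu)\leq\sum_{i=0}^{d-1}\Bigl(\frac i{2\nu(\nu-i)}+\frac1{(\nu-i)^2}\Bigr)\leq\frac{5d^2}{\nu^2}.
\]
The relative entropy between the laws with $\nu=m-1$ and $\nu=m+1$ is thus $O(d^2/m^2)$. Pinsker's inequality gives both claims.
\end{proof}

For (H2) we follow a path from the current Gaussian to the true one. We equip pairs $(\mu,\Sigma)$ with the sum of the Euclidean and Frobenius inner products.

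\begin{lemma}[Interpolation]\label{lem:path}
Let $v=(a,V)$ and $\theta=(\mu,\Sigma)$, with $V,\Sigma\succ0$. For independent $Y\sim\cN(\mu,\Sigma)$ and $Z\sim\cN(0,I_d)$, and for $0\leq t<1$, set
\[
X_t=a+t(Y-a)+\sqrt{1-t^2}\,V^{1/2}Z,\qquad
H_t=\Bigl(\frac{V^{-1/2}Z}{\sqrt{1-t^2}},\ \frac{t\,V^{-1/2}(ZZ^\top-I_d)V^{-1/2}}{1-t^2}\Bigr).
\]
Every measurable $f\colon\mathbb R^d\to[0,1]$ satisfies $\frac d{dt}\E f(X_t)=\langle\E[f(X_t)H_t],\theta-v\rangle$.
\end{lemma}

\begin{proof}
The vector $X_t$ is Gaussian with mean $a+t(\mu-a)$ and covariance $V+t^2(\Sigma-V)$. The function $\psi_f$ is smooth in the mean and the covariance, since we may differentiate the Gaussian density under the integral. Write $\nabla$ for derivatives in the mean. By the heat equation, the gradient of $\psi_f$ in the covariance is $\frac12\nabla^2\psi_f$. Thus
\[
\frac d{dt}\E f(X_t)=\langle\nabla\psi_f,\mu-a\rangle+t\langle\nabla^2\psi_f,\Sigma-V\rangle ,
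\]
with derivatives evaluated at the parameters of $X_t$. These are the derivatives of $b\mapsto\E f(X_t+b)$ at zero. Conditioning on $Y$ and differentiating the density of $\sqrt{1-t^2}\,V^{1/2}Z$ gives $(\nabla\psi_f,\,t\nabla^2\psi_f)=\E[f(X_t)H_t]$.
\end{proof}

The Cauchy--Schwarz inequality also gives two bounds that do not depend on the dimension:
\begin{equation}\label{eq:bessel}
\bigl\|\E[f(X_t)Z\mid Y]\bigr\|\leq1,\qquad
\bigl\|\E[f(X_t)(ZZ^\top-I_d)\mid Y]\bigr\|_F\leq\sqrt2 .
\end{equation}
Indeed, $\E\langle b,Z\rangle^2=\|b\|^2$, and $\E\langle B,ZZ^\top-I_d\rangle^2=2\|B\|_F^2$ for symmetric $B$.

\subsection{Proof of Theorem~\ref{thm:gauss}}

When the claimed bound is $\Omega(1)$, we output $1/2$. Otherwise we use the first $k=\lfloor n/2\rfloor$ observations to choose $\cC$, and we keep them fixed in every call to the rule. Conditional on them, we have a rule on the other $m=n-k$ observations, to which we apply Lemma~\ref{lem:frame}. We output the average of $f_S$ over $n$ draws from the resulting Gaussian. This adds at most $1/n$ to the error.

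\paragraph{Identity covariance.}
The parameter is the mean, and we use Lemma~\ref{lem:path} with $a=v$ and $V=\Sigma=I_d$. Integrating over $t$ and substituting $t=\sin\varphi$ gives
\[
\psi_f(\mu)-\psi_f(v)=\Bigl\langle\int_0^{\pi/2}\E[f(X_{\sin\varphi})Z]\,d\varphi,\ \mu-v\Bigr\rangle .
\]
Let $G$ be the average of $\frac\pi2f(X_{\sin\varphi})Z$ over $d$ independent pairs $(\varphi,Z)$, with $\varphi$ uniform on $[0,\pi/2]$ and with the same $Y$ throughout. Given $Y$, its mean has norm at most $\pi/2$ by~\eqref{eq:bessel}, and its total variance is at most $\pi^2/4$. Thus (H2) holds with $\beta=0$ and $L^2=\pi^2/2$.

Let $\cC$ be the ball of radius $\sqrt{2d/k}$ around the mean $c$ of the first $k$ observations. If $\mu\in\cC$, Lemmas~\ref{lem:frame} and~\ref{lem:gamp} bound the error by
\[
O\Bigl(\sqrt{(\sqrt d/m)(d/k)}\Bigr)=O(d^{3/4}/n).
\]

If $\mu\notin\cC$, every $v\in\cC$ satisfies $|\psi_f(v)-\psi_f(\mu)|\leq\|v-\mu\|\leq2\|c-\mu\|$. The variable $Q=k\|c-\mu\|^2$ is chi-squared with $d$ degrees of freedom, and $Q\leq2(Q-d)^2/d$ whenever $Q\geq2d$. This case therefore contributes at most $\frac4k\E[Q\1\{Q>2d\}]\leq16/k$. This proves (a), with $O(n\sqrt d)$ evaluations of the rule.

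\paragraph{Unknown covariance.}
We may assume that $n\geq C(d+\log n)$ for a large constant $C$. The affine hull of the first $k$ observations is almost surely the support of the distribution, so we may also assume that $\Sigma\succ0$. Change coordinates so that these observations have sample mean zero and sample covariance $I_d$. By the standard concentration bounds for Gaussian samples~\cite[Sections~3.1 and~4.6]{Vershynin}, with probability at least $1-1/n$ the true parameter lies in
\[
\cC=\{(a,V):\|a\|\leq\rho,\ \|V-I_d\|_{\mathrm{op}}\leq\rho\},\qquad
\rho=O\bigl(\sqrt{(d+\log n)/n}\bigr)\leq\tfrac12 ,
\]
where $V$ ranges over symmetric matrices. The failure event adds at most $1/n$ to the error. We may take $\Delta=4(d+1)\rho^2$. Projection onto $\cC$ rescales $a$ and clips the eigenvalues of $V$.

Let $t_0=1-1/n$. Let $G$ be the average of $t_0f(X_t)H_t$ over $d^2n$ independent pairs $(t,Z)$, with $t$ uniform on $[0,t_0]$ and with the same $Y$ throughout. Lemma~\ref{lem:path} gives
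\[
\langle\E G,\theta-v\rangle=\E f(X_{t_0})-\psi_f(v).
\]
The parameter of $X_{t_0}$ is within $2\sqrt\Delta/n$ of $\theta$, and both covariance matrices have eigenvalues in $[1/2,3/2]$. The formula for Gaussian relative entropy and Pinsker's inequality then give $|\E f(X_{t_0})-\psi_f(\theta)|=O(\sqrt d/n)$. Hence $\beta=O(\sqrt d/n)$.

By~\eqref{eq:bessel}, the conditional mean of $G$ given $Y$ has norm $O(\int_0^{t_0}(1-t)^{-1}dt)=O(\log n)$. A single term of the average has second moment $O(d^2\int_0^{t_0}(1-t)^{-2}dt)=O(d^2n)$, so the conditional variance of $G$ is $O(1)$. Thus $L=O(\log n)$. With $\alpha=\Theta(d/n)$ from Lemma~\ref{lem:gamp}, Lemma~\ref{lem:frame} bounds the error by
\[
O\Bigl(\frac{\sqrt d}n+\log n\,\sqrt{\frac dn\cdot\frac{d(d+\log n)}n}\Bigr),
\]
which proves (b). There are $O(n/d)$ updates, each taking polynomial time.\qed

\section{Open Questions}

Theorem~\ref{thm:main} determines when estimation is consistent, but it gives the error only up to a polynomial and up to the factor $K_j$. For Gaussians with identity covariance this leaves room between $\sqrt d$ and $d^{3/4}$ samples. We have also not shown that the exponent $3/2$ for unknown covariance is optimal.

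Our estimator for halfspaces is not explicit. Is there a polynomial-time estimator that uses $O(\sqrt d)$ examples? More generally, it would be interesting to find a computational analogue of the testing gain that characterizes efficient estimation.

\begin{thebibliography}{FKRTT26}
\small
\bibitem[AGHSV24]{AGHSV} B.~Axelrod, S.~Garg, Y.~Han, V.~Sharan, and G.~Valiant. On the statistical complexity of sample amplification. \emph{Annals of Statistics}, 2024.
\bibitem[AGSV20]{AGSV} B.~Axelrod, S.~Garg, V.~Sharan, and G.~Valiant. Sample amplification: Increasing dataset size even when learning is impossible. \emph{ICML}, 2020.
\bibitem[Fan53]{Fan} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 1953.
\bibitem[FKMT26]{FKMT} V.~Feldman, S.~Kale, M.~Majid, and K.~Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.
\bibitem[FKRTT26]{FKRTT} V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, and A.~Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.
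\bibitem[GNSW24a]{GNSWa} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Fantastic generalization measures are nowhere to be found. \emph{ICLR}, 2024.
\bibitem[GNSW24b]{GNSWb} M.~Gastpar, I.~Nachum, J.~Shafer, and T.~Weinberger. Which algorithms have tight generalization bounds? Preprint, 2024.
\bibitem[HJMR10]{HJMR} P.~Harsha, R.~Jain, D.~McAllester, and J.~Radhakrishnan. The communication complexity of correlation. \emph{IEEE Transactions on Information Theory}, 2010.
\bibitem[KS09]{KS} A.~T. Kalai and R.~Sastry. The Isotron algorithm: High-dimensional isotonic regression. \emph{COLT}, 2009.
\bibitem[LeC74]{LeCam} L.~Le~Cam. On the information contained in additional observations. \emph{Annals of Statistics}, 1974.
\bibitem[LE18]{LE} C.~T. Li and A.~El~Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 2018.
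\bibitem[LV06]{LV} F.~Liese and I.~Vajda. On divergences and informations in statistics and information theory. \emph{IEEE Transactions on Information Theory}, 2006.
\bibitem[Mon08]{Montanari} A.~Montanari. Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications}, 2008.
\bibitem[Pis86]{Pisier} G.~Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Springer, 1986.
\bibitem[RT12]{RT} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}, 2012.
\bibitem[Tor91]{Torgersen} E.~Torgersen. \emph{Comparison of Statistical Experiments}. Cambridge University Press, 1991.
\bibitem[VH94]{VH} S.~Verd\'u and T.~S. Han. A general formula for channel capacity. \emph{IEEE Transactions on Information Theory}, 1994.
\bibitem[Ver18]{Vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
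\bibitem[YB99]{YB} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 1999.
\end{thebibliography}

\end{document}
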